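\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks
\begin{document}

\title{Almost Global Rotary Coverage Control on Anonymous Rings of Unknown Size with Roughly Known Total Workload}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In rotary coverage control, a common reference point and equal workloads do not guarantee a partition. The pointers may wind around the reference point several times, so that the region is covered repeatedly, and nearby agents see nothing wrong. This paper gives an explicit partition law for a ring of identical agents that removes the extra turns. It uses no beacon, leader, auxiliary state or bound on the number $N\ge3$ of agents. The region is smooth and convex, the density is smooth, positive and unknown, and the total workload is known within a factor smaller than two. From almost every initial state the agents converge to an equal-workload partition, at an asymptotic exponential rate of order $N^{-4}$. Both quantities are sharp. No stabilizing pointer law driven by workloads alone tolerates a factor of two. For even $N$, no size-independent almost global law with bounded gains and the same four workload inputs has a better order of decay. With one extra real variable per agent, the total workload need not be known at all.
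\end{abstract}

\section{Introduction}
Teams of mobile agents are used to monitor regions and to respond to events in them. Coverage control assigns a subregion to each agent and steers the agent to a good position in it~\cite{cortes}. When the agents have equal capacities, the subregions should also carry equal workloads~\cite{pavone}.

Rotary pointer partitions meet this requirement with very little communication. The agents form a ring, and each one turns a ray that separates its sector from the preceding one~\cite{sector}. Zhai and Li~\cite{zhaili} recently removed the need for a prescribed centre. Each agent keeps a private reference point, and a gradient flow brings both the reference points and the workloads to agreement. One global requirement remains, however: the pointers must be in the same cyclic order as the agents. If they wind $K\ge2$ times, agreement gives a $K$-fold cover, in which every agent carries $K$ times its share. These covers are stable under the gradient flow (Proposition~\ref{prop:old}). They are also invisible locally, since every agent in a balanced double cover by $2N$ agents sees exactly what it would see in a correct partition by $N$ agents. This is Angluin's covering obstruction for anonymous networks~\cite{angluin}.

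Multiply wound equilibria are well known as twisted states of oscillator rings~\cite{wiley,markdahl,buescu} and as star polygons in cyclic pursuit~\cite{marshall}. The usual remedies on the circle are couplings tuned to a bound on $N$, random interactions and auxiliary variables~\cite{sarlette,mallada,spl}. Higher-order couplings change which twisted states are stable~\cite{bick}, and recent work selects the locally stable ones on a circulant network of given size~\cite{synthesis}. None of these works gives a single deterministic law, acting on the pointers alone, that makes the once-wound state stable and almost globally attractive on rings of every size.

This paper constructs such a law. A double cover admits a perturbation whose wavelength is two turns, and a partition does not. The law amplifies long perturbations of this kind and damps the shorter ones. The difficulty is to do so globally and for all $N$, which is achieved with an energy built from cross-ratios. The contributions are as follows.
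1) For a smooth convex region whose total workload is known within a factor smaller than two, an explicit law reaches a balanced partition from almost every initial state. It has the same state variables and neighbor set as~\cite{zhaili}.
2) The factor two is shown to be sharp for stabilizing pointer laws that read only workloads, and it is removed by one extra variable per agent.
3) The asymptotic rate is of order $N^{-4}$. For even $N$, this order is optimal among size-independent almost global laws with bounded gains and the same inputs.

Two ideas are borrowed. The energy is a discrete relative of the Schwarzian functionals of Schwartz~\cite{schwartz} and Tabachnikov~\cite{tabachnikov}, whose loss of positivity beyond a critical rotation is known from Virasoro coadjoint orbits~\cite{witten}. The instability proof sums second variations along M\"obius vector fields, in the spirit of Hersch~\cite{hersch}.

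Section~\ref{sec:pro} states the problem and the law. Section~\ref{sec:main} proves convergence. Section~\ref{sec:disc} establishes sharpness on a uniform disc, and Section~\ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:pro}
Let $\Omega\subset\mathbb R^2$ be compact and convex, with nonempty interior $D$ and $C^1$ boundary. Let $\rho$ be a positive $C^1$ density on $\Omega$, with total workload $M=\int_\Omega\rho$. For $\mathbf r\in D$ and $\mathbf d(\varphi)=(\cos\varphi,\sin\varphi)^T$, define
\[
b(\mathbf r,\varphi)=\int_{\{u\ge0:\ \mathbf r+u\mathbf d(\varphi)\in\Omega\}}
\rho(\mathbf r+u\mathbf d(\varphi))\,u\,du .
\]
Rays from $D$ meet $\partial\Omega$ transversally, so
\begin{equation}\label{eq:b}
b\in C^1,\qquad b>0,\qquad \int_0^{2\pi}b(\mathbf r,\varphi)\,d\varphi=M .
\end{equation}
The analysis of the partition uses only~\eqref{eq:b}.

There are $N\ge3$ agents on an oriented ring, with indices taken modulo $N$. Agent $i$ has a reference point $\mathbf r_i\in D$, a pointer angle $\varphi_i\in\mathbb R/2\pi\mathbb Z$, and a position $\mathbf p_i$ with $\dot{\mathbf p}_i=\mathbf u_i$. Its \emph{opening} $\gamma_i\in[0,2\pi)$ is the counterclockwise angle from $\varphi_i$ to $\varphi_{i+1}$. Its subregion $\Omega_i$ is the corresponding sector of $\Omega$ with apex $\mathbf r_i$, and its workload is
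\begin{equation}\label{eq:m}
m_i=\int_{\varphi_i}^{\varphi_i+\gamma_i}b(\mathbf r_i,\varphi)\,d\varphi .
\end{equation}
The \emph{winding number} is the integer $K=\sum_i\gamma_i/2\pi$. The \emph{chamber} $\mathcal C_K$, for $1\le K\le N-1$, consists of the states $(\mathbf r,\boldsymbol\varphi)$ with winding number $K$ and no zero opening.

If the reference points coincide, the sectors cover almost every point of $\Omega$ exactly $K$ times. A \emph{balanced partition} is therefore a state with
\[
K=1,\qquad \mathbf r_1=\dots=\mathbf r_N,\qquad m_i=M/N\ \text{ for all } i .
\]
Independent uniform angles give $K=1$ with probability only $1/(N-1)!$. The gradient flow of~\cite{zhaili} does not enforce this condition.

\begin{proposition}\label{prop:old}
Let $2\le K\le N-1$, and consider gradient descent with positive constant gains on
\[
V=\tfrac12\sum_i(m_i-m_{i+1})^2+\tfrac12\sum_i\|\mathbf r_i-\mathbf r_{i+1}\|^2 .
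\]
The solutions from a nonempty open set of initial states stay in $\mathcal C_K$ forever.
\end{proposition}
\begin{proof}
Take a state in $\mathcal C_K$ with a common reference point and $m_i=KM/N$. Since $b>0$, the differences appearing in $V$ define, near this state, a submersion onto the space of zero-sum differences. Hence $\|\nabla V\|^2\ge cV$ nearby. It follows that $\sqrt V$ decreases at a rate at least proportional to the speed of the solution. A solution that starts close enough thus has too small a length to leave the neighborhood.
\end{proof}

The agents know neither $N$ nor $\Omega$ nor $\rho$. They know only that, in suitable units,
\begin{equation}\label{eq:M}
1\le M\le\Lambda,\qquad\text{where }\Lambda<2 .
\end{equation}
All design constants depend on $\Lambda$ alone. Set
\[
\eta=\frac{2-\Lambda}{4},\qquad L_k=\Lambda+k\eta\ \ (k=1,2,3),\qquad \omega=\frac{\pi}{L_3},
\]
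so that $\omega\Lambda<\pi<2\omega$. With $t_+=\max\{t,0\}$, define
\begin{align*}
U(x)&=\log\big[\sin\omega x+2\eta^{-4}(x-L_2)_+^4\big],\\
P(x,y)&=(x+y-L_1)_+^4/x^3,
\end{align*}
where $P=0$ if $x+y\le L_1$. The argument of the logarithm is positive for $x>0$. On $[0,\Lambda]^2$ the function $P$ vanishes unless $x,y>\eta$, so it is $C^3$ near this square. It is also convex, being the perspective of $t_+^4$ composed with an affine map.

Put $B=\max_{[\eta,2\Lambda]}|U''|$ and $A=11B/\eta^4$. The energy is
\begin{equation}\label{eq:E}
E(\mathbf m)=\sum_{i}\big[U(m_i+m_{i+1})-U(m_i)-AP(m_i,m_{i+1})\big].
\end{equation}
Its partial derivatives are $\mu_i=\mu(m_{i-1},m_i,m_{i+1})$, where
\begin{align*}
\mu(x,y,z)={}&U'(x+y)+U'(y+z)-U'(y)\\
&-A\,\partial_2P(x,y)-A\,\partial_1P(y,z).
\end{align*}
The partition dynamics is
\begin{align}
\dot{\mathbf r}_i&=\mathbf r_{i-1}-2\mathbf r_i+\mathbf r_{i+1},\label{eq:r}\\
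\dot\varphi_i&=F(m_{i-2},m_{i-1},m_i,m_{i+1}),\label{eq:phi}
\end{align}
where $F(w,x,y,z)=a\cdot f$ with
\[
a=\frac{xy(w+x)(y+z)}{(w+x+y+z)^2},\qquad f=\mu(x,y,z)-\mu(w,x,y).
\]
Write $F_i$, $a_i$ and $f_i=\mu_i-\mu_{i-1}$ for the values at agent $i$. When all sums of two consecutive workloads are at most $L_1$, one simply has
\[
f=\omega\big[\cot\omega x-\cot\omega y+\cot\omega(y+z)-\cot\omega(w+x)\big].
\]

When an opening grows to $2\pi$, two consecutive pointers pass each other. The opening then reads $0$, its workload jumps from $M$ to $0$, and $K$ drops by one. This jump belongs to the workload~\eqref{eq:m} itself and is present in~\cite{zhaili} as well. Call the event a \emph{regular crossing} if the opening reaches $2\pi$ with positive speed while all the others lie in $(0,2\pi)$. Solutions are classical within a chamber and are continued into $\mathcal C_{K-1}$ after a regular crossing.

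\section{Main Result}\label{sec:main}
This section first describes the critical points of $E$ and shows that almost every solution loses its extra turns. It then adds the motion of the agents. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Stability Analysis of the Partition Dynamics}

\begin{lemma}\label{lem:basic}
(a) $F$ extends to a Lipschitz function on $[0,\Lambda]^4$, which is $C^2$ near each point of this cube other than the origin. For $w,x,y,z\in(0,\Lambda]$,
\[
F(w,x,0,z)<0<F(w,0,y,z).
\]
(b) On $(0,\Lambda]^N$ one has $|\mu_i|\le C/m_i$ and
\[
|F_i|\,(|\mu_{i-1}|+|\mu_i|)\le 2a_if_i^2+C .
\]
(c) On $(0,\Lambda]^N$ one has $E\ge\frac12\sum_i|\log(m_i/m_{i+1})|-CN$.
\end{lemma}
\begin{proof}
The function $U(x)-\log x$ extends to a $C^3$ function near $[0,2\Lambda]$. Hence
\[
F=\frac{wy(y+z)-xz(w+x)+xy(w+x)(y+z)\,h}{(w+x+y+z)^2}
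\]
for some $h$ that is $C^2$ near the cube. The gradient of this quotient is bounded on the cube minus the origin, and (a) follows.

The bound $|\mu_i|\le C/m_i$ is immediate. Let $X=\max\{m_{i-1},m_i\}$. One of $|\mu_{i-1}|,|\mu_i|$ is at most $C/X$, so their sum is at most $|f_i|+2C/X$. Since $a_i\le X^2/4$,
\[
a_i|f_i|\Big(|f_i|+\frac{2C}{X}\Big)\le2a_if_i^2+\frac{C^2a_i}{X^2}\le2a_if_i^2+\frac{C^2}{4},
\]
which proves (b). Part (c) follows from the boundedness of $P$ and the inequality $\log\frac{x+y}{\sqrt{xy}}\ge\frac12|\log\frac xy|$.
\end{proof}

Let $\Delta_T=\{\mathbf m\in(0,\Lambda]^N:\sum_im_i=T\}$. A point of $\Delta_T$ is \emph{critical} if $\mu_1=\dots=\mu_N$. With a common reference point, $T=KM$. By~\eqref{eq:M}, this gives $T\le\Lambda$ if $K=1$ and $T\ge2$ if $K\ge2$. For $\mathbf m\in\Delta_T$, define cumulative workloads by $\theta_0=0$ and $\theta_{j+1}=\theta_j+m_j$, so that $\theta_{j+N}=\theta_j+T$.

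\begin{lemma}\label{lem:one}
For $1\le T\le\Lambda$, the only critical point in $\Delta_T$ is $m_i=T/N$. At this point
\[
\boldsymbol\xi^T\nabla^2E\,\boldsymbol\xi\ge c\|\boldsymbol\xi\|^2\quad\text{whenever }\textstyle\sum_i\xi_i=0,
\]
where $c$ depends only on $\Lambda$.
\end{lemma}
\begin{proof}
Here $P$ vanishes and $U(x)=\log\sin\omega x$. Put $y_i=\omega m_i$, so that $\sum_iy_i=\omega T<\pi$. The equation $\mu_i=\mu_{i-1}$ reads
\[
\frac{\sin y_{i+1}}{\sin y_i\,\sin(y_i+y_{i+1})}
=\frac{\sin y_{i-2}}{\sin y_{i-1}\,\sin(y_{i-2}+y_{i-1})}.
\]
Multiplying by $\sin y_{i-1}\sin y_i/\sin(y_{i-1}+y_i)$ turns it into $\chi_i=\chi_{i-1}$, where
\[
\chi_i=\frac{\sin y_{i-1}\,\sin y_{i+1}}{\sin(y_{i-1}+y_i)\,\sin(y_i+y_{i+1})}.
\]
Let $\ell_j\in\mathbb{RP}^1$ be the line with direction angle $\omega\theta_j$. Any three consecutive lines are distinct, and $\chi_i$ is a cross-ratio of $\ell_{i-1},\ell_i,\ell_{i+1},\ell_{i+2}$.

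Suppose that all $\chi_i$ are equal. Let $Q$ be the real projective map sending $(\ell_0,\ell_1,\ell_2)$ to $(\ell_1,\ell_2,\ell_3)$. It preserves cross-ratios, and three distinct points together with a cross-ratio determine the fourth point. By induction, $Q\ell_j=\ell_{j+1}$ for all $j\ge0$. Thus $Q^N$ agrees with the rotation by $\omega T$ on three lines, and so equals it.

Since $0<\omega T<\pi$, this rotation is not the identity of $\mathbb{RP}^1$. Its complex fixed points are the slopes $\pm\mathrm i$. The map $Q$ commutes with $Q^N$ and therefore permutes these two points. Hence $Q$ is induced by an orthogonal matrix, which gives $\sin y_j=\sin y_{j+1}$. As $y_j+y_{j+1}<\pi$, all $y_j$ are equal. The uniform point is critical by symmetry.

At that point let $y=\omega T/N<\pi/N$. Zero-sum vectors satisfy $\sum_i(\xi_i+\xi_{i+1})^2\le4\cos^2(\pi/N)\|\boldsymbol\xi\|^2$. Therefore
\begin{align*}
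\frac{\boldsymbol\xi^T\nabla^2E\,\boldsymbol\xi}{\|\boldsymbol\xi\|^2}
&\ge\frac{\omega^2}{\sin^2y}\Big(1-\frac{\cos^2(\pi/N)}{\cos^2y}\Big)\\
&\ge\frac{N^2}{T^2}\sin\Big(\frac\pi N-y\Big)\sin\Big(\frac\pi N+y\Big).
\end{align*}
Since $\sin u\ge2u/5$ on $[0,2\pi/3]$, the last expression is at least $4\pi(\pi-\omega\Lambda)/(25\Lambda^2)$.
\end{proof}

\begin{lemma}\label{lem:many}
For $T\ge2$ and every $\mathbf m\in\Delta_T$, there is a zero-sum vector $\boldsymbol\xi$ with $\boldsymbol\xi^T\nabla^2E(\mathbf m)\boldsymbol\xi<0$.
\end{lemma}
\begin{proof}
Each term $-AP$ is concave and contributes nonpositively.

Suppose first that $m_j+m_{j+1}<L_2$ for all $j$. Then $U''(x)=-\omega^2/\sin^2\omega x$ at every argument in~\eqref{eq:E}. Let $\beta=\pi/T<\omega$ and
\[
\zeta_j=e^{2\mathrm i\beta\theta_{j+1}}-e^{2\mathrm i\beta\theta_j}.
\]
This sequence is $N$-periodic and has zero sum. Moreover,
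\[
|\zeta_j|=2\sin\beta m_j,\qquad|\zeta_j+\zeta_{j+1}|=2\sin\beta(m_j+m_{j+1}).
\]
The second derivatives of $E$ along $\operatorname{Re}\boldsymbol\zeta$ and $\operatorname{Im}\boldsymbol\zeta$ therefore add up to at most
\[
4\omega^2\sum_j\big[R(m_j)^2-R(m_j+m_{j+1})^2\big],\quad R(x)=\frac{\sin\beta x}{\sin\omega x}.
\]
On $(0,L_3)$ one has $x(\log R)'=\beta x\cot\beta x-\omega x\cot\omega x>0$, because $u\cot u$ decreases on $(0,\pi)$. Every summand is thus negative, and one of the two directions works.

Otherwise $m_j+m_{j+1}\ge L_2$ for some $j$, and then $m_j,m_{j+1}\ge2\eta$. Take $\xi_j=1$, $\xi_{j+1}=-1$ and all other entries zero. Four $U$-terms vary, and together they contribute at most $4B$. The term $-AP(m_j,m_{j+1})$ contributes
\[
-\frac{12A\,(m_j+m_{j+1}-L_1)^4}{m_j^5}\le-\frac{12A\eta^4}{32}<-4B .
\]
This completes the proof.
\end{proof}

Under~\eqref{eq:r}, the reference points stay in their initial convex hull and converge to their initial mean $\mathbf r_\infty$. Put $b_*=\min_\varphi b(\mathbf r_\infty,\varphi)$.

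It will be convenient to extend the vector field beyond a chamber. Use the coordinates $(\mathbf r,\varphi_1,\boldsymbol\gamma)$ with $\sum_i\gamma_i=2\pi K$, and let $\overline{\mathcal C}_K$ be given by $0\le\gamma_i\le2\pi$. By Lemma~\ref{lem:basic}(a), the field is locally Lipschitz on $\overline{\mathcal C}_K$. Its defining formulas give a $C^1$ extension near every point at which at most one opening vanishes.

The next proof uses Kurdyka's inequality~\cite[Thm.~1]{kurdyka}. Let $H>0$ be a $C^1$ function on a bounded open set, definable in an o-minimal structure. Then there is a positive increasing $C^1$ function $\Psi$ such that $\Psi'(H)\|\nabla H\|\ge1$ wherever $H$ is small enough. The energy $E$ is built from semialgebraic functions, the logarithm, and the sine on a bounded interval. It is therefore definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$~\cite{vdd}.

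\begin{lemma}\label{lem:conv}
A solution that stays in $\mathcal C_K$ for all $t\ge0$ converges to an equilibrium in $\overline{\mathcal C}_K$. The limit has a common reference point, and its workloads form a critical point of $\Delta_{KM}$.

If $K=1$, the limit is a balanced partition, and the distance to it is $O(e^{-c_\Lambda b_*t/N^4})$, where $c_\Lambda>0$ depends only on $\Lambda$. Every balanced partition is Lyapunov stable.
\end{lemma}
\begin{proof}
\emph{Step 1: the workloads stay away from zero.}
Let $\nu=4\sin^2(\pi/N)\ge16/N^2$ and
\[
s(t)=e^{-\nu t}\Big(\sum_i\|\mathbf r_i(0)-\mathbf r_\infty\|^2\Big)^{1/2}.
\]
Then $\mathbf r_i-\mathbf r_\infty$ and $\dot{\mathbf r}_i$ are $O(s)$. Over the initial convex hull, $b$ is Lipschitz and lies between two positive constants. In particular, $\|\partial m_i/\partial\mathbf r_i\|\le Cm_i$. With $b_i=b(\mathbf r_\infty,\varphi_i)$, differentiating~\eqref{eq:m} gives
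\[
\dot m_i=b_{i+1}F_{i+1}-b_iF_i+O(s)\big(|F_i|+|F_{i+1}|+m_i\big).
\]
Multiply by $\mu_i$, sum over $i$, and apply Lemma~\ref{lem:basic}(b):
\[
\frac{d}{dt}E(\mathbf m)\le-(b_*-Cs)\sum_ia_if_i^2+Cs .
\]
As $s$ decays exponentially, $E(\mathbf m(t))$ is bounded above. By Lemma~\ref{lem:basic}(c), all ratios of workloads are bounded. The largest opening is at least $2\pi/N$, so $\inf_{i,t}m_i(t)>0$.

\emph{Step 2: convergence.}
Let $g_i$ be the workload~\eqref{eq:m} with $\mathbf r_i$ replaced by $\mathbf r_\infty$. Then $\mathbf g=\mathbf m+O(s)$ stays in a compact subset of $\Delta_{KM}$. From now on, evaluate $a_i$ and $f_i$ at $\mathbf g$. One has
\[
\dot\varphi_i=a_if_i+O(s),\qquad \dot g_i=b_{i+1}\dot\varphi_{i+1}-b_i\dot\varphi_i .
\]
The $a_i$ are bounded below, so Young's inequality yields
\begin{equation}\label{eq:descent}
\frac{d}{dt}E(\mathbf g)\le-\frac{b_*}{2}\sum_ia_if_i^2+Cs^2 .
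\end{equation}
Let $H(\mathbf g,s)=E(\mathbf g)+C_1s^2$, with $\mathbf g$ restricted to the hyperplane $\sum_ig_i=KM$. The norm of $\nabla H$ is comparable to $\|\mathbf f\|+s$. For large $C_1$, therefore,
\[
\dot H\le-c\|\nabla H\|^2,\qquad\|\dot{\boldsymbol\varphi}\|\le C\|\nabla H\|.
\]
Thus $H$ decreases to a limit $H_\infty$. If the limit is attained, the solution is stationary from then on. Otherwise, apply Kurdyka's inequality to $H-H_\infty$ on the part of a bounded neighborhood of the trajectory where it is positive. For large $t$,
\[
-\frac{d}{dt}\Psi(H-H_\infty)\ge c\|\nabla H\| .
\]
Hence $\|\nabla H\|$ is integrable in time. The state converges, and $\mathbf f=0$ at the limit.

\emph{Step 3: rate and stability.}
Let $K=1$. By Lemma~\ref{lem:one}, the limit has $g_i=M/N$. Denote its energy by $E_*$. Near this point $a_i\ge1/(8N^2)$, and $E$ is strongly convex on the hyperplane, with a constant depending only on $\Lambda$. Taking the gradient within the hyperplane,
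\[
\|\mathbf f\|^2\ge\nu\|\nabla E\|^2\ge cN^{-2}(E-E_*).
\]
So~\eqref{eq:descent} becomes
\[
\frac{d}{dt}(E-E_*)\le-\frac{2c_\Lambda b_*}{N^4}(E-E_*)+Cs^2 .
\]
One may take $c_\Lambda\le1$, and then $c_\Lambda b_*/N^4<\nu$ because $b_*\le M/2\pi<1$. By Gr\"onwall's inequality, $\mathbf g-(M/N)\mathbf 1$ and $\dot{\boldsymbol\varphi}$ decay at the stated rate. Integrating $\dot{\boldsymbol\varphi}$ gives the rate for the state.

For fixed $N$, these estimates hold with uniform constants near any balanced partition. They bound the length of a solution by a constant times its initial distance from that partition. This proves stability.
\end{proof}

\begin{lemma}\label{lem:ae}
From almost every initial state in $\mathcal C_K$, the solution makes exactly $K-1$ regular crossings and then stays in $\mathcal C_1$.
\end{lemma}
\begin{proof}
\emph{Step 1: almost every exit is a regular crossing.}
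The faces of $\overline{\mathcal C}_K$ on which at least two openings belong to $\{0,2\pi\}$ have codimension at least two. The states that reach them lie in a locally Lipschitz image of the product of these faces with the time axis. This is a null set.

At a point where $\gamma_j=0$ and the other openings lie in $(0,2\pi)$, Lemma~\ref{lem:basic}(a) gives
\begin{equation}\label{eq:inward}
\dot\gamma_j=F_{j+1}-F_j>0 .
\end{equation}
Such a point cannot be reached from inside the chamber.

It remains to consider a face $\Sigma$ on which $\gamma_j=2\pi$ and the other openings lie in $(0,2\pi)$. Let $\Phi_t$ be the flow of the $C^1$ extension. A state whose solution first meets $\Sigma$ tangentially is a critical value of $(t,\sigma)\mapsto\Phi_{-t}(\sigma)$, $\sigma\in\Sigma$. This is a $C^1$ map between manifolds of equal dimension, so these states form a null set by Sard's theorem. For $K=1$ there is no face $\Sigma$, and the lemma follows in that case.

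\emph{Step 2: for $K\ge2$, almost every solution exits.}
By Lemma~\ref{lem:conv}, a solution that never exits converges to an equilibrium near which the extended field is $C^1$. The Jacobian there is block triangular. Its pointer block is
\[
-\operatorname{diag}(a_i)\,\mathbf H\,\operatorname{diag}(b_i),
\]
where $\mathbf H$ is the Hessian of $E$ in the variables $\theta_i$. Every zero-sum change of the workloads comes from a change of the $\theta_i$. So $\mathbf H$ has a negative eigenvalue by Lemma~\ref{lem:many}. The block is similar to $-\mathbf S\mathbf H\mathbf S$, where $\mathbf S=\operatorname{diag}(\sqrt{a_ib_i})$, and hence has a positive eigenvalue.

By the centre-stable manifold theorem~\cite[Thm.~III.7]{shub}, such an equilibrium has a neighborhood in which the points whose forward orbits never leave it lie on a submanifold of positive codimension. Countably many of these neighborhoods cover all such equilibria. Every solution that never exits lies on one of the corresponding submanifolds at some integer time. Flow maps are local diffeomorphisms, so the initial states of these solutions form a null set.

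\emph{Step 3: induction on $K$.}
Consider an initial state that leads to a regular crossing at time $t_*$. The field is transversal to the face before the crossing by definition, and after it by~\eqref{eq:inward}. The map from the initial state to the time and place of the crossing is thus a local $C^1$ diffeomorphism. For fixed $\tau$ slightly larger than $t_*$, so is the map from that time and place to the state at time $\tau$, which lies in $\mathcal C_{K-1}$. The preimage of the exceptional null set of $\mathcal C_{K-1}$ is therefore locally null. A countable cover completes the induction.
\end{proof}

\subsection{Coverage Controller}
For a fixed subregion, the service cost $\int_{\Omega_i}\|\mathbf p_i-\mathbf q\|^2\rho(\mathbf q)\,d\mathbf q$ is minimized at the centroid $\mathbf c_i$. Each agent uses the usual gradient controller~\cite{cortes}
\begin{equation}\label{eq:u}
\mathbf u_i=\int_{\Omega_i}(\mathbf q-\mathbf p_i)\rho(\mathbf q)\,d\mathbf q=m_i(\mathbf c_i-\mathbf p_i).
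\end{equation}

\begin{theorem}\label{thm:main}
Fix $\Lambda\in[1,2)$. Let $N\ge3$, and let $(\Omega,\rho)$ be as in Section~\ref{sec:pro}, with $1\le M\le\Lambda$. For almost every $(\mathbf r(0),\boldsymbol\varphi(0))\in D^N\times(\mathbb R/2\pi\mathbb Z)^N$ and every $\mathbf p(0)$, the system \eqref{eq:r}, \eqref{eq:phi}, \eqref{eq:u} has the following properties.
\begin{enumerate}
\item The winding number reaches $1$ in finite time, after at most $N-2$ regular crossings, and remains $1$.
\item The state $(\mathbf r,\boldsymbol\varphi)$ converges to a balanced partition with reference point $\mathbf r_\infty$. The error is $O(e^{-c_\Lambda b_*t/N^4})$, with an implied constant that depends on the solution.
\item Each agent converges to the centroid of its limiting subregion.
\end{enumerate}
Moreover, every balanced partition is Lyapunov stable, and all solutions that start near it converge to balanced partitions.
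\end{theorem}
\begin{proof}
States with a zero opening form a null set. Items 1) and 2) and the last assertion follow from Lemmas~\ref{lem:conv} and~\ref{lem:ae}. By item 2), $m_i\to M/N$ and $\mathbf c_i$ tends to the limiting centroid $\mathbf c_i^\infty$. The error $\mathbf e_i=\mathbf p_i-\mathbf c_i^\infty$ satisfies $\dot{\mathbf e}_i=-m_i\mathbf e_i+o(1)$, so it tends to zero.
\end{proof}

An exceptional set cannot be avoided. If $N=2n$ and the initial state is $n$-periodic in $i$, then any law with identical agents and unique solutions preserves this periodicity. The winding number then stays even.

Condition~\eqref{eq:M} can be dropped at the cost of one more variable. Let agent $i$ store an angle $\psi_i$ and a real offset $v_i$, and set $\varphi_i=\psi_i+v_i$. Let $\delta_i\in[0,2\pi)$ be the openings of $\boldsymbol\psi$. Run~\eqref{eq:phi} on $\boldsymbol\psi$, with $\Lambda=1$ and with $\delta_i/2\pi$ in place of $m_i$. Give agent $i$ the signed opening $\gamma_i=\delta_i+v_{i+1}-v_i$, and define
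\[
n_i=\begin{cases}
\gamma_i,&\gamma_i<0,\\
m_i\text{ as in }\eqref{eq:m},&0\le\gamma_i\le2\pi,\\
M+\gamma_i-2\pi,&\gamma_i>2\pi.
\end{cases}
\]
In the last case the agent's subregion is all of $\Omega$, so $M$ is its own measured workload. Finally, let $\dot v_i=n_i-n_{i-1}$, and keep \eqref{eq:r} and \eqref{eq:u}.

\begin{corollary}\label{cor:mass}
Let $N\ge3$, and let $(\Omega,\rho)$ be as in Section~\ref{sec:pro}, with arbitrary $M>0$. For almost every $\boldsymbol\psi(0)$ and all $\mathbf r(0)\in D^N$, $\mathbf v(0)$ and $\mathbf p(0)$, the augmented system converges to a balanced partition with the agents at the centroids.
\end{corollary}
\begin{proof}
Apply Lemmas~\ref{lem:conv} and~\ref{lem:ae} with $b\equiv1/2\pi$, for which the reference points do not affect the pointers. For almost every $\boldsymbol\psi(0)$, eventually $\sum_i\gamma_i=\sum_i\delta_i=2\pi$, and $\dot{\boldsymbol\psi}$ decays exponentially.

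As a function of the lifted angles, $n_i$ is Lipschitz and piecewise $C^1$. Its derivatives with respect to $\varphi_{i+1}$ and $-\varphi_i$ lie in some interval $[c,C]$. Hence, for almost every large $t$,
\[
\dot n_i=\alpha_i^+(n_{i+1}-n_i)+\alpha_i^-(n_{i-1}-n_i)+O(e^{-ct}),
\]
with $\alpha_i^\pm(t)\in[c,C]$. Over unit time intervals, the transition matrices of the homogeneous system are stochastic, and their entries have a uniform positive lower bound. They contract $\max_in_i-\min_in_i$ by a fixed factor. This spread therefore decays exponentially, and $\boldsymbol\varphi$ converges.

If the common limit of the $n_i$ were at most $0$, all limiting openings would be at most $0$. If it were at least $M$, they would all be at least $2\pi$. Both cases contradict $\sum_i\gamma_i=2\pi$. So the limiting openings lie in $(0,2\pi)$ and the workloads are equal. The positions converge as in Theorem~\ref{thm:main}.
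\end{proof}

\section{Sharpness on a Uniform Disc}\label{sec:disc}
This section examines a benchmark analytically. Let $\Omega$ be the unit disc, with uniform density and total workload $M$. Keep~\eqref{eq:r}, and replace $F$ by any Lipschitz function $G$ of the workloads at a fixed finite set of index offsets. The function $G$ does not depend on $N$. With all reference points at the centre, the workloads obey
\begin{equation}\label{eq:red}
\dot m_i=\frac{M}{2\pi}(G_{i+1}-G_i),\qquad\sum_im_i=KM .
\end{equation}
Call $m_i=KM/N$ the \emph{uniform $K$-state}. Say that $G$ is \emph{unwinding at $M$} if, for every $N\ge3$ and $K\ge2$, the initial states whose solutions stay in $\mathcal C_K$ forever form a null set. Any law that reaches a balanced partition from almost every state, for all $N$, has this property.

\begin{theorem}\label{thm:sharp}
(a) If $G$ is unwinding at $M=1$, then for $M=2$ the uniform $1$-state of~\eqref{eq:red} is not asymptotically stable for any $N\ge3$.

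(b) Let $G=G(m_{i-2},m_{i-1},m_i,m_{i+1})$ be unwinding at $M$. Suppose that it is $C^1$ near $(M/N,\dots,M/N)$, with partial derivatives at most $\Gamma$ in absolute value. For even $N\ge4$, the linearization of~\eqref{eq:red} at the uniform $1$-state has an eigenvalue with real part at least $-8\pi^3M\Gamma/N^4$.

(c) If, under the hypotheses on $G$ in (b), $G$ depends only on $m_{i-1}$ and $m_i$, then that linearization has an eigenvalue with nonnegative real part. This holds for either parity of $N\ge3$.
\end{theorem}
\begin{proof}
First observe that, for an unwinding law, no uniform $K$-state with $2\le K\le N-1$ is asymptotically stable in~\eqref{eq:red}. Otherwise it has a smooth strict Lyapunov function~\cite[Thm.~4.17]{khalil}, and a small sublevel set remains forward invariant under all sufficiently small perturbations. The condition $\max_i\|\mathbf r_i\|<\varepsilon$ is forward invariant. Under it, the variables $M\gamma_i/2\pi$ satisfy~\eqref{eq:red} up to $O(\varepsilon)$. So an open set of states would be trapped in $\mathcal C_K$.

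For (a), the system~\eqref{eq:red} with $(M,K)=(2,1)$ and the one with $(M,K)=(1,2)$ agree near $m_i=2/N$, up to a rescaling of time. Their uniform states have the same stability, and the observation applies.

For (b), let $k_{-2},k_{-1},k_0,k_1$ be the partial derivatives of $G$ at $(M/N,\dots,M/N)$. The Fourier mode of wavenumber $q$ has the eigenvalue
\[
\lambda(q)=\frac M{2\pi}(e^{\mathrm iq}-1)\sum_{j=-2}^1k_je^{\mathrm ijq}.
\]
With $u=1-\cos q$, its real part is $-\frac M{2\pi}u\,l(u)$, where
\[
l(u)=k_0-k_{-1}+(k_1-k_{-2})(3-2u).
\]
The function $l$ is affine and $|l'|\le4\Gamma$. For $N$ agents the wavenumbers are $2\pi j/N$, $1\le j\le N-1$. Since $N$ is even, both $u_1=1-\cos(2\pi/N)$ and $u=2$ occur. If $l(u_1)\le0$ or $l(2)\le0$, there is nothing to prove. So assume that $l>0$ on $[u_1,2]$.

The uniform $2$-state of $2N$ agents has the same workloads, hence the same function $l$. Its values of $u$ lie in $[u_1,2]$, except for $u_0=1-\cos(\pi/N)$. This state is not asymptotically stable, so $l(u_0)\le0$. Therefore $l(u_1)\le4\Gamma u_1$, and
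\[
-\operatorname{Re}\lambda(2\pi/N)\le\frac{2M\Gamma}{\pi}u_1^2\le\frac{8\pi^3M\Gamma}{N^4}.
\]

In (c) the function $l$ is constant. The same double cover shows that this constant is at most zero.
\end{proof}

The law $F$ is unwinding at every $M\in[1,\Lambda]$, and its Lipschitz constant does not depend on $N$. At the centre of the disc, $b_*=M/2\pi$. Theorem~\ref{thm:main} therefore attains both the range allowed by (a) and the order allowed by (b). In comparison, the diffusion law $\dot\varphi_i=m_i-m_{i-1}$ has a local rate of order $N^{-2}$, but it stabilizes every uniform multiple cover.

\section{Conclusion}\label{sec:con}
This paper showed that a ring of anonymous agents can put its rotary pointers in the correct cyclic order while balancing workloads, without knowing its own size. For a smooth convex region whose total workload is known within a factor smaller than two, one explicit law does so from almost every initial state. The factor two and the rate $N^{-4}$ are sharp within the classes of laws in Theorem~\ref{thm:sharp}.

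The rate is asymptotic, and no bound is given on the time of the last crossing. The agents minimize their costs within the limiting sectors, but the reference point and the orientation of the partition are not optimized. It remains open whether a law that reads openings as well as workloads can dispense with~\eqref{eq:M} without the extra variable of Corollary~\ref{cor:mass}.

\begin{thebibliography}{99}
\bibitem{cortes} J. Cort\'es, S. Mart\'inez, T. Karatas, and F. Bullo, ``Coverage control for mobile sensing networks,'' \emph{IEEE Trans. Robot. Autom.}, vol. 20, no. 2, 2004.
\bibitem{pavone} M. Pavone, A. Arsie, E. Frazzoli, and F. Bullo, ``Equitable partitioning policies for mobile robotic networks,'' arXiv:0903.5267, 2009.
\bibitem{sector} C. Zhai, P. Fan, and H.-T. Zhang, ``Sectorial coverage control with load balancing in non-convex hollow environments,'' \emph{Automatica}, vol. 157, 2023.
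\bibitem{zhaili} C. Zhai and Y. Li, ``Distributed rotary coverage control of multi-agent systems in uncertain environments,'' arXiv:2512.17174, 2025.
\bibitem{angluin} D. Angluin, ``Local and global properties in networks of processors,'' in \emph{Proc. 12th ACM STOC}, 1980.
\bibitem{wiley} D. A. Wiley, S. H. Strogatz, and M. Girvan, ``The size of the sync basin,'' \emph{Chaos}, vol. 16, 2006.
\bibitem{markdahl} J. Markdahl, ``Synchronization on Riemannian manifolds: Multiply connected implies multistable,'' arXiv:1906.07452, 2019.
\bibitem{buescu} J. Buescu and H. M. Oliveira, ``Almost-global convergence to twisted states in discrete Huygens rings,'' arXiv:2610.19953, 2026.
\bibitem{marshall} J. A. Marshall, M. E. Broucke, and B. A. Francis, ``Formations of vehicles in cyclic pursuit,'' \emph{IEEE Trans. Autom. Control}, vol. 49, no. 11, 2004.
\bibitem{sarlette} A. Sarlette and R. Sepulchre, ``Synchronization on the circle,'' arXiv:0901.2408, 2009.
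\bibitem{mallada} E. Mallada and A. Tang, ``Synchronization of weakly coupled oscillators: Coupling, delay and topology,'' arXiv:1303.7248, 2013.
\bibitem{spl} R. Sepulchre, D. A. Paley, and N. E. Leonard, ``Stabilization of planar collective motion with limited communication,'' \emph{IEEE Trans. Autom. Control}, vol. 53, no. 3, 2008.
\bibitem{bick} C. Bick, T. B\"ohle, and C. Kuehn, ``Phase oscillator networks with nonlocal higher-order interactions: Twisted states, stability and bifurcations,'' arXiv:2206.01951, 2022.
\bibitem{synthesis} ``Selective synthesis of twisted states in circulant oscillator networks,'' arXiv:2612.20323, 2026.
\bibitem{schwartz} R. Schwartz, ``A projectively natural flow for circle diffeomorphisms,'' \emph{Invent. Math.}, vol. 110, 1992.
\bibitem{tabachnikov} S. Tabachnikov, ``Variations on R. Schwartz's inequality for the Schwarzian,'' \emph{Discrete Comput. Geom.}, vol. 46, 2011.
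\bibitem{witten} E. Witten, ``Coadjoint orbits of the Virasoro group,'' \emph{Commun. Math. Phys.}, vol. 114, 1988.
\bibitem{hersch} J. Hersch, ``Quatre propri\'et\'es isop\'erim\'etriques de membranes sph\'eriques homog\`enes,'' \emph{C. R. Acad. Sci. Paris S\'er. A}, vol. 270, 1970.
\bibitem{kurdyka} K. Kurdyka, ``On gradients of functions definable in o-minimal structures,'' \emph{Ann. Inst. Fourier}, vol. 48, no. 3, 1998.
\bibitem{vdd} L. van den Dries and C. Miller, ``On the real exponential field with restricted analytic functions,'' \emph{Israel J. Math.}, vol. 85, 1994.
\bibitem{shub} M. Shub, \emph{Global Stability of Dynamical Systems}. Springer, 1987.
\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\end{thebibliography}

\end{document}
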